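# Half the Exponent: Exact Fitting with Outliers for Independently Sampled Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ correspondences and a model with a fixed number $n\ge2$ of parameters, the largest consistent subset can be found in polynomial time. At a constant outlier rate, however, the known exact algorithms have exponent at least $n$.

We show that half of this exponent suffices if the correspondences are independent samples from one distribution and each inlier condition is a linear inequality. The distribution may be arbitrary and unknown. Our algorithm always returns a global optimum, and its expected time is $O(m^{n/2+\varepsilon})$. For $n\ge3$, the exponent $n/2$ is optimal under the randomized Strong Exponential Time Hypothesis.

The upper bound extends to two-sided linear-fractional residuals on a bounded domain, with a constant that depends on the tolerance. For Euclidean residuals we obtain the exponent $(n+1)/2+\varepsilon$, under two conditions on the distribution.

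## 1. Introduction

Many problems in matching and registration ask for the transformation that agrees with the most measurements. Olsson, Enqvist and Kahl [18] proved that for pseudoconvex residuals it can be found in time $O(m^{n+2})$, by trying all subsets of $n+1$ correspondences. They also observed that their real data were much easier than this. Optimality could typically be verified with some hundreds or thousands of tests. But their basic verification procedure only reaches outlier rates of about $1/n$, and its refinements end in exhaustive search.

This raises a question. What does a guaranteed optimum cost, at any outlier rate, when the data are sampled and not arranged by an adversary?

One might expect the answer to depend on a noise model. We show that for linear inlier conditions, independence alone halves the exponent. The distribution may have atoms, many competing structures, or no good solution. Our results, for fixed $n\ge 2$, are the following.

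- For linear inequalities sampled independently from any distribution, the exact optimum can be found in expected time $O(m^{n/2+\varepsilon})$ (Corollary 4.13). The answer is correct on every input, so it can also be used to prove that no good solution exists.
- If an adversary chooses $N$ linear inequalities and each is then deleted independently with probability $\delta\le 1/2$, the remaining instance can be solved in expected time $O((N/\delta)^{n/2+\varepsilon})$. Losing a random one percent of the data is therefore enough to halve the exponent.
- For $n\ge3$, no bound that holds for all distributions can have an exponent below $n/2$, unless the randomized Strong Exponential Time Hypothesis (SETH) fails (Theorem 5.15).

The reason is that sampling perturbs the inlier counts by about $\sqrt m$. It is then unlikely that many very different solutions are tied to a slightly finer accuracy. Once all counts are known to that accuracy, only a few neighbourhoods remain to be searched, and the same argument applies inside them.

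There are limitations. For two-sided residuals, the constant grows as the tolerance shrinks relative to the parameter domain. For Euclidean errors we need conditions on the distribution, and we lose a factor $\sqrt m$ (Theorem 4.14). Under those conditions, the exponent for camera pose with 11 parameters falls from 13 in [18] and 12 in [11] to $6+\varepsilon$. All hidden constants are large, and we make no claim about practical speed.

### 1.1. Related Work

The bound of [18] was improved to $O(m^{n+1})$, for a wider class of residuals, by Enqvist et al. [11]. For linear constraints, constructing the hyperplane arrangement gives $O(m^n)$ [10]. Faster methods exist when there are few outliers [16, 8]. Chin, Cai and Neumann [7] proved that the problem is W[1]-hard in $n$. Branch-and-bound over the parameter space has long been used in practice [4], and our algorithms are of this type.

Approximate solutions are cheaper [1, 13]. The closest result is that of Matheny and Phillips [13], who find a halfspace whose discrepancy is optimal up to $\eta m$ in randomized time about $m+\eta^{-n}$. In time $m^{n/2}$ this gives an error of order $\sqrt m$, while an exact answer still costs $m^n$. We show that on independent samples the error can be removed at essentially no extra cost. Lemma 4.10 is a deterministic counterpart of their algorithm.

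That random weights break ties is the content of the isolation lemma [17]. Beier and Vöcking [3] used this to certify optima from rounded data. Röglin and Teng [20] treated multiple ties through the rank of a set of binary vectors, and we borrow that idea. These smoothed analyses use continuous weights and separate individual solutions. Our weights are 0 or 1 and exact ties are common, so we compare the maxima of whole regions. Near-optimal points also control the cost of maximizing a Brownian path [12]. Finally, our recursion has the same shape as those based on shallow cuttings [15].

## 2. Problem Formulation

Let $\mathcal T$ be an $n$-dimensional parameter domain. We identify a correspondence with its *constraint*, the condition on $t\in\mathcal T$ under which it is an inlier. For a list $H$ of $m$ constraints and a set $C\subseteq\mathcal T$, put

$$f(t)=\#\{i\in H: i\text{ holds at }t\},\qquad M(C)=\max_{t\in C}f(t).$$

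The task is to find $t\in\mathcal T$ with $f(t)=M(\mathcal T)$. We count arithmetic operations and comparisons on real numbers, and $n\ge2$ is fixed. There are two input models.

**Sampling.** The list $H$ consists of $m$ independent draws from an unknown distribution.

**Deletion.** An adversary fixes a list $G$ of at most $N$ constraints. Each is deleted independently with probability $\delta\in(0,1/2]$. The algorithm receives $N$, $\delta$ and the remaining list $H$.

In both models we want the exact optimum for $H$.

A constraint is *linear* if it is a single linear inequality, strict or not. Repetitions and degeneracies are allowed. A *simplex* always means a relatively open simplex of dimension at most $n$.

For linear constraints, $\mathcal T$ may be $\mathbb R^n$ or a union of boundedly many simplices. The map $t\mapsto(t,1)/(1+\|t\|_1)$ turns $\mathbb R^n$ into $3^n$ simplices and keeps the constraints linear. It therefore suffices to treat a single simplex.

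**Example 2.1. One-sided constraints.** A labelled point in $\mathbb R^n$ is classified correctly by a halfspace if one linear inequality in the $n+1$ coefficients holds. By scaling, the coefficients lie on the boundary of a cube, which has dimension $n$. Thus minimizing the training error of a linear classifier is a problem with linear constraints.

**Example 2.2. Scalar residuals.** Let $\mathcal T=[0,1]^n$ and let the constraints be

$$|e_i(t)|\le\alpha,\qquad e_i(t)=\frac{a_i^Tt+b_i}{c_i^Tt+d_i},$$

with denominators positive on $\mathcal T$. This covers linear regression, the distance from a projectively transformed point to a target line, and one coordinate of a reprojection error. Suppose that, for a known integer $\Lambda\ge1$, every possible correspondence satisfies

$$|e_i(t)-e_i(t')|\le\Lambda\alpha\|t-t'\|_\infty .$$

Divide $\mathcal T$ into $\Lambda^n$ equal cubes. On each of them $e_i$ varies by at most $\alpha$, so at least one of $e_i\le\alpha$ and $e_i\ge-\alpha$ holds throughout. The other becomes linear after multiplication by the denominator. We obtain $\Lambda^n$ problems with linear constraints, in the same input model.

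**Example 2.3. Euclidean residuals.** Let $\mathcal T=[0,1]^n$ and let the constraints be $\|T_t(x)-y\|\le\alpha$, with $T_t(x)$ rational in $t$ of bounded degree. Similarities, homographies, camera pose and rigid motions have this form on bounded coordinate charts. Call a distribution of constraints *regular* if there is a constant $A\ge1$ with the following properties.

- **(R1)** For each cube of side $h$ in $\mathcal T$, a random constraint holds on some but not all of the cube with probability at most $Ah$.
- **(R2)** For all $t,t'\in\mathcal T$, a random constraint holds at exactly one of them with probability at least $\|t-t'\|_\infty/A$.

Condition (R1) holds if $T_t(x)$ is uniformly Lipschitz in $t$ and $y$ has a uniformly bounded density given $x$. Indeed, $y$ must then fall in a shell of thickness $O(h)$.

Condition (R2) holds if, in addition, this density is bounded away from zero on all tolerance balls and $\mathbb E\|T_t(x)-T_{t'}(x)\|=\Omega(\|t-t'\|)$. This is because two balls of radius $\alpha$ at bounded distance $D$ have a symmetric difference of volume $\Omega(D)$. A fixed share of outliers, uniform on a region containing the balls, supplies the lower density bound.

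## 3. Theory

### 3.1. Crossings and Subdivisions

**Definition 3.4.** A constraint *crosses* a set $C$ if it holds at some but not all points of $C$. For a list $S$ of constraints, $d_S(t,t')$ is the number of its members that hold at exactly one of $t$ and $t'$.

A linear constraint crosses a simplex exactly when its hyperplane meets the simplex without containing it. We then also say that the hyperplane crosses the simplex. We need three results from computational geometry.

**Theorem 3.5 (Chazelle [5]).** *Given $z\ge1$ hyperplanes, a simplex $\Delta$ and $b\ge1$, one can write $\Delta$ as a union of $O(b^n)$ simplices, each crossed by at most $z/b$ hyperplanes. The simplices and their lists of crossing hyperplanes can be computed deterministically in time $O(zb^n)$.*

The usual statement concerns full-dimensional cells covering $\mathbb R^n$. To get this form, include their faces, intersect with $\Delta$, and triangulate. A hyperplane that crosses a face also crosses the interior of its cell.

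**Theorem 3.6 (Matoušek [14]).** *Fix $\gamma>0$. Given a list of $z$ points in $\mathbb R^n$ and $1\le y\le z$, one can divide the list into $O(y)$ classes of size $O(z/y)$, each enclosed in a simplex, so that every hyperplane crosses $O(y^{1-1/n})$ of these simplices. This takes deterministic time $O(z^{1+\gamma})$.*

**Theorem 3.7 (Clarkson and Shor [9]).** *Consider $z$ closed halfspaces in $\mathbb R^n$ with a common interior point, such that no $n+1$ of their boundaries meet. For $\ell\ge1$, the arrangement has $O(z^{\lfloor n/2\rfloor}\ell^{\lceil n/2\rceil})$ vertices that lie outside at most $\ell$ of the halfspaces.*

We also use the standard bottom-vertex triangulation. Let $S$ be a list of linear constraints crossing a simplex $\Delta$. Their hyperplanes cut the closure of $\Delta$ into a complex of polytopes. Order its vertices. In order of increasing dimension, triangulate each face by joining its first vertex to the triangulated boundary faces that do not contain this vertex.

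The resulting simplices inside $\Delta$ are called the *pieces*. They partition $\Delta$, no member of $S$ crosses them, and they can be computed in time polynomial in $|S|$. A piece in the relative interior of a face $F$ is spanned by the first vertices of a chain of faces ending in $F$. In particular, the chain determines the piece.

### 3.2. Main Theorem

The main theorem says that nearly optimal solutions form only a few clusters. It holds for constraints of any kind.

**Theorem 3.8.** *Let $H$ be obtained from a fixed list $G$ in the deletion model. Let $\Delta$ be a union of $q$ fixed nonempty sets, called cells, each crossed by at most $\sigma$ members of $G$, where $\sigma\ge1$. Let $k\ge1$, let $j\ge1$ be an integer, and put $J=2^j$. Then, except with probability*

$$q^{\,j+1}\left(\frac{c_0k}{\sqrt{\delta\sigma}}\right)^{j},\tag{1}$$

*the set $\{t\in\Delta:f(t)\ge M(\Delta)-k\}$ is covered by fewer than $J$ balls of $d_G$-radius $(J+2^J)\sigma$ with centres in $\Delta$. Here $c_0$ is an absolute constant.*

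*Proof.* Call a tuple of cells $(C_0,\dots,C_j)$ *rich* if there are disjoint sublists $G_1,\dots,G_j$ of $G$, each with at least $\sigma$ members, such that:

- for all $a,b$, the members of $G_b$ either all hold throughout $C_a$ or all fail throughout $C_a$, and we write $w_{ab}=1$ or $w_{ab}=0$ accordingly;
- the matrix $W=(w_{ab}-w_{0b})_{a,b=1}^j$ is invertible.

Richness does not depend on $H$.

We first show that the maxima in a rich tuple are unlikely to be nearly tied. Fix the tuple and its sublists, and condition on the deletions outside the sublists. Let $X_b$ be the number of surviving members of $G_b$. These members contribute the constant $w_{ab}X_b$ to $f$ on $C_a$. Hence

$$\big(M(C_a)-M(C_0)\big)_{a=1}^j=v+WX$$

for a fixed vector $v$.

The $X_b$ are independent binomial variables of variance at least $\delta\sigma/2$, so each takes any given value with probability $O(1/\sqrt{\delta\sigma})$. There are at most $(3k)^j$ integer vectors in $[-k,k]^j$. Since $W$ is invertible, each arises from at most one value of $X$. A union bound now shows that, except with probability (1), no rich tuple has all its maxima within $k$ of each other.

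Now suppose that the covering in the theorem does not exist. Choosing points greedily, we find $t_1,\dots,t_J\in\Delta$ with $f(t_l)\ge M(\Delta)-k$ and all pairwise distances greater than $(J+2^J)\sigma$. Choose a cell containing each point. Set aside the at most $J\sigma$ members of $G$ that cross one of these cells.

Each remaining constraint has a *type* in $\{0,1\}^J$, which records the chosen cells on which it holds. Call a type *heavy* if it has at least $\sigma$ members. The other types have fewer than $2^J\sigma$ members in total. Therefore every two of the points are distinguished by a heavy type.

Form the binary matrix whose columns are the heavy types. Its $2^j$ rows are distinct. An affine space of dimension less than $j$ contains at most $2^{j-1}$ binary vectors, since its points are determined by at most $j-1$ coordinates. So there are $j+1$ affinely independent rows, and there are $j$ columns on which they stay affinely independent.

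The cells of these rows form a rich tuple, with the chosen heavy types as sublists. All their maxima lie in $[M(\Delta)-k,M(\Delta)]$. This is the event bounded above. $\square$

If $k$ is small compared with $\sqrt{\delta\sigma}/q$, the bound (1) decreases geometrically in $j$. We can then apply the theorem simultaneously to every region that an algorithm might visit. This matters because the regions actually visited depend on $H$.

### 3.3. The Size of a Cluster

For linear constraints, a cluster meets only about the square root of the largest possible number of pieces.

**Lemma 3.9.** *Let a simplex $\Delta$ be divided into pieces by a list $S$ of at most $z$ linear constraints. Let $u\in\Delta$ and $z,\ell\ge1$. Then $O(z^{\lfloor n/2\rfloor}\ell^{\lceil n/2\rceil})$ pieces contain a point $t$ with $d_S(t,u)\le\ell$.*

*Proof.* Work in the affine hull of $\Delta$, of dimension $n'\le n$. The case $n'=0$ is trivial. For each constraint, take the closure of the side, satisfied or violated, that contains $u$. Add the $n'+1$ halfspaces that define the closure of $\Delta$.

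A point $t$ as in the lemma lies outside a set $V$ of at most $\ell$ of these halfspaces. Replace those in $V$ by the opposite closed halfspaces, and let $P_V$ be the intersection of the resulting family. The smallest face of the complex containing $t$ is a face of $P_V$. It is therefore enough to bound the total number of chains of faces in the polytopes $P_V$ that occur.

Translate all the original halfspaces outwards by small generic amounts. Then $u$ is interior to all of them, and no $n'+1$ boundaries meet. Each $P_V$ becomes a full-dimensional simple polytope $P'_V$, since the corresponding point $t$ now satisfies all its inequalities strictly.

As the translations tend to zero, each vertex of $P'_V$ tends to a vertex of $P_V$ at which the same inequalities are tight. Thus the normal fan of $P'_V$ refines that of $P_V$. It follows that $P'_V$ has at least as many chains of faces as $P_V$.

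A simple polytope has $O(1)$ chains per vertex. Each vertex of $P'_V$ lies outside at most $\ell$ translated halfspaces and belongs to at most $2^{n'}$ cells of the arrangement. Theorem 3.7 completes the proof. $\square$

## 4. Algorithms

### 4.1. Finding Approximate Maxima

A region may be discarded only if it certainly contains no optimum. We therefore need estimates whose error bound always holds.

**Lemma 4.10.** *Fix $\gamma>0$. Given a simplex $\Delta$, a list of $s\ge1$ linear constraints and $k>0$, one can deterministically find $t\in\Delta$ with $f(t)\ge M(\Delta)-k$ in time $O\big((s+(s/k)^n)^{1+\gamma}\big)$.*

*Proof.* We may assume that $k<s$ and that no constraint is constant. We work with positively weighted lists. The *mass* of a list is its length times its largest weight.

*Compression.* Take a list of length $z$ and mass $\mu$, and an integer $y\ge1$. Scale each coefficient vector by a positive number so that it lies on the boundary of $[-1,1]^{n+1}$. Group the constraints by facet of this cube and by strictness. Apply Theorem 3.6 to each group with more than $y$ members. Replace each class by one of its members, carrying the total weight of the class.

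The new list has length $O(y)$ and mass $O(\mu)$. A parameter $t$ defines a hyperplane in coefficient space. Unless that hyperplane crosses the simplex of a class, the members of the class all hold at $t$ or all fail there. Each class has weight $O(\mu/y)$, so the weighted count changes by $O(\mu y^{-1/n})$ at every $t$.

*Recursion.* Fix an integer $D$ with $(1+1/D)^2\le1+\gamma$, and use Theorem 3.6 with time exponent $1+1/D$. Put $\rho=as/k$ and $b=\rho^{1/D}$, where the constant $a\ge1$ is chosen below. Start at depth 0 with $\Delta$, unit weights and an offset of zero.

At depth $i<D$, compress the current list with $y_i=\lceil(\rho/b^i)^n\rceil$. Then apply Theorem 3.5 with parameter $b$. Each new simplex inherits the constraints that cross it. Its offset is that of its parent plus the weight of the constraints that hold throughout it.

By induction, the mass at depth $i$ is $O(s/b^i)$. Each compression therefore causes an error $O(s/\rho)$, and the mass left at depth $D$ is also $O(s/\rho)$. On each final simplex, $f$ thus differs from the offset by $O(s/\rho)$, with a constant depending only on $n$ and $D$. Choose $a$ so that this is at most $k/2$. Any point of a final simplex with the largest offset is then a valid answer.

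*Time.* The first compression takes time $O(s^{1+1/D})$. At depth $i\ge1$ there are $O(b^{in})$ simplices, with lists of length $O(y_{i-1})$. The total length of these lists, and the time to produce them, is $O(\rho^nb^n)=O(\rho^{n(1+1/D)})$. Compressing them takes time $O(\rho^{n(1+1/D)^2})$. $\square$

### 4.2. Finding Global Maxima

Fix a small $\gamma>0$. Let $r$ be the power of two with $N^\gamma\le r<2N^\gamma$, and put

$$L=\log^2N,\qquad K=r^{n+2},\qquad s_i=\frac N{r^i},\qquad k_i=\frac{\sqrt{\delta s_i}}K .$$

We assume that $N$ is large enough that $r\ge L\ge 2$. Smaller instances are solved by exhaustive search.

A call of the following algorithm receives a simplex, the members of $H$ that cross it, and the number of members that hold throughout it. The first call is on $\mathcal T$, at level 0.

**Algorithm 4.11.** Maximizing $f$ on a simplex $\Delta$ at level $i$.

- If $k_i<1$, apply Lemma 4.10 with error $k_i$ and return the result.
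- Otherwise, form $S$ by selecting each constraint that crosses $\Delta$ independently with probability $rL/s_i$. Divide $\Delta$ into pieces by $S$.
- For each piece $C$, use Lemma 4.10 to find $t_C\in C$ with $f(t_C)\ge M(C)-k_i$. Evaluate $f(t_C)$, and let $f^*$ be the largest of these values.
- Discard every piece with $f(t_C)+k_i<f^*$. Solve the other pieces at level $i+1$ and return the best result.

Call level $i$ *internal* if $k_i\ge1$. At such a level $s_i\ge K^2$, so the selection probability is at most one and $i<1/\gamma$.

**Theorem 4.12.** *Fix $n\ge2$ and $\varepsilon,c>0$, and let $\gamma$ be small enough in terms of $n$ and $\varepsilon$. On every list of linear constraints, Algorithm 4.11 returns a global maximum. In the deletion model, for every $G$, it takes time $O((N/\delta)^{n/2+\varepsilon})$ with probability $1-O(N^{-c})$.*

*Proof.* Since $f$ is integer valued, an error below one is no error. A discarded piece satisfies $M(C)\le f(t_C)+k_i<f^*$. This proves correctness. We bound the time in four steps.

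*Step 1: the possible simplices.* Each vertex of a piece of $\Delta$ is determined by at most $n$ hyperplanes, taken from $G$ and from the facets of $\Delta$. Given $\Delta$, there are thus $N^{O(1)}$ possible pieces. The number of levels is bounded. So all simplices that can occur in any run belong to a family $\mathcal S$ of size $N^{O(1)}$ that does not depend on $H$. The exponent here may depend on $\gamma$.

*Step 2: the randomness of the input.* We claim that with probability $1-O(N^{-c})$, the following holds for every internal level $i$ and every $\Delta\in\mathcal S$ crossed by at most $s_i$ members of $H$:

$$\{t\in\Delta:f(t)\ge M(\Delta)-2k_i\}\ \text{ is covered by $O(1)$ balls of $d_G$-radius } O(s_i/r).\tag{2}$$

Suppose that more than $4s_i$ members of $G$ cross $\Delta$. By Chernoff's inequality, more than $s_i$ of them survive, except with probability $e^{-s_i/4}\le e^{-L/4}$. After a union bound we may ignore these simplices.

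For every other $\Delta\in\mathcal S$, use Theorem 3.5 to fix a cover by $q=O(r^n)$ cells, each crossed by at most $\sigma=s_i/r$ members of $G$. This cover depends only on $G$, $\Delta$ and $i$, and is used only in the analysis. Apply Theorem 3.8 with $k=2k_i$. The failure probability is

$$O\!\left(r^{n(j+1)}\big(\sqrt r/K\big)^j\right)=O\big(r^{\,n-3j/2}\big).\tag{3}$$

Since $r\ge N^\gamma$, a large enough constant $j$ permits a union bound over $\mathcal S$ and the levels. This proves the claim. From now on, fix an $H$ for which (2) holds, together with the centres of all the balls.

*Step 3: the randomness of the algorithm.* Consider a call at an internal level $i$, on a simplex $\Delta$ crossed by at most $s_i$ members of $H$. Except with probability $N^{O(1)}e^{-\Omega(L)}$, its sample $S$ has three properties.

(a) It has at most $2rL$ members.

(b) Each piece is crossed by at most $s_i/r=s_{i+1}$ members of $H$.

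(c) If $t\in\Delta$ lies in a ball of (2) with centre $u$, then $d_S(t,u)=O(L)$.

Property (a) is Chernoff's inequality. For (b), take a member of $\mathcal S$ inside $\Delta$ that is crossed by more than $s_i/r$ members of $H$. It can be a piece only if none of them is selected, which has probability at most $e^{-L}$. For (c), the variable $d_S(t,u)$ is binomial with mean $O(L)$. Apply Chernoff's inequality and a union bound over the $O(N^n)$ faces of the arrangement of $H$.

There are at most $N^{O(1)}$ calls, so we may assume that (a)–(c) never fail. By (b) and induction, every simplex visited at level $i$ is crossed by at most $s_i$ members of $H$.

In each internal call we have $f^*\ge M(\Delta)-k_i$. A piece that is kept therefore has $f(t_C)\ge M(\Delta)-2k_i$. By (2) and (c), the point $t_C$ is within $d_S$-distance $O(L)$ of one of $O(1)$ centres. By (a) and Lemma 3.9, only $O(r^{n/2}L^n)$ pieces are kept.

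*Step 4: summation.* It follows that there are at most $r^{in/2}L^{O(1)}$ calls at level $i$. Each call produces $r^{O(1)}$ pieces, with an exponent depending only on $n$. We have $s_i/k_i=K\sqrt{s_i/\delta}$, and $s_i\le s_i^{n/2}$ because $n\ge2$. By Lemma 4.10, the work in one call, apart from recursion, is at most

$$r^{O(1)}(s_i/\delta)^{n/2}(N/\delta)^{n\gamma/2}.$$

Now $r^{in/2}s_i^{n/2}=N^{n/2}$. Every level thus costs at most $L^{O(1)}(N/\delta)^{n/2+O(\gamma)}$, where the constant in $O(\gamma)$ depends only on $n$. Taking $\gamma$ small finishes the proof. $\square$

**Corollary 4.13.** *Fix $n\ge2$ and $\varepsilon>0$. For linear constraints there is an algorithm that always returns a global maximum and has expected time*

- *$O((N/\delta)^{n/2+\varepsilon})$ in the deletion model;*
- *$O(m^{n/2+\varepsilon})$ in the sampling model.*

*The constants do not depend on $G$ or on the distribution. For the residuals of Example 2.2, the same bounds hold with an extra factor $\Lambda^n$.*

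*Proof.* Alternate the steps of Algorithm 4.11 with those of an exhaustive search of time $O(m^{n+1})$, and stop when either finishes. Theorem 4.12 with $c=n+2$ gives the first bound.

For the second, let $G$ consist of $N=2m$ independent draws and take $\delta=1/2$. Exactly $m$ constraints survive with probability at least $1/(2m+1)$. Conditional on this event, $H$ is an independent sample of size $m$. The conditioning raises the probability of a slow run to at most $O(m^{-n-1})$, so slow runs contribute $O(1)$ to the expected time.

The last statement follows from the reduction in Example 2.2. $\square$

For instance, a halfplane of minimum training error can be found in expected time $O(m^{1+\varepsilon})$ on an independent sample from any distribution of labelled points in the plane.

### 4.3. Euclidean Residuals

Theorem 3.8 does not require linearity, but Lemmas 3.9 and 4.10 do. For regular distributions, both lemmas can be replaced by estimates on a grid.

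**Theorem 4.14.** *Fix $n\ge2$ and $\varepsilon>0$. Let $H$ consist of $m$ independent semialgebraic constraints of bounded complexity on $[0,1]^n$, drawn from a distribution satisfying (R1) and (R2). Then an algorithm that always returns a global maximum runs in expected time $O(m^{(n+1)/2+\varepsilon})$, with a constant depending on $A$.*

*Proof.* Exhaustive search on $s$ such constraints takes time $O(s^{n+1})$, by computing a point in every realizable sign condition [2]. Put $N=2m$ and $\delta=1/2$, and change Algorithm 4.11 as follows.

- The regions at level $i$ are dyadic cubes of side $r^{-i}$. The pieces of a region are its $r^n$ subcubes.
- If $k_i<L^2$, solve the region by exhaustive search on the constraints that cross it.
- To find $t_C$, bisect $C$ repeatedly in all coordinates, keeping the crossing lists, until each cube is crossed by at most $k_i$ constraints. Take the best centre of a final cube.

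The last rule ensures $f(t_C)\ge M(C)-k_i$, so every answer is correct. As in Corollary 4.13, we run an exhaustive search in parallel and obtain $H$ by deletion from a sample $G$ of size $N$. It then suffices to prove the time bound with probability $1-O(N^{-n-2})$. We may assume $L\ge4A$.

By (R1), (R2) and Chernoff's inequality, the following hold except with probability $N^{O(1)}e^{-\Omega(L)}$, for every dyadic side length $h\ge L/N$.

(i) Each dyadic cube of side $h$ is crossed by at most $2ANh$ members of $G$.

(ii) The centres $u,u'$ of any two such cubes satisfy $d_G(u,u')\ge N\|u-u'\|_\infty/(2A)$.

Fix such a $G$. Apply Theorem 3.8 to each cube at a level with $k_i\ge L^2$, using its pieces as cells, $\sigma=2As_{i+1}$ and $k=2k_i$. The failure probability is again (3), so a union bound covers all these cubes.

In each call, the points $t_C$ of the kept pieces then lie in $O(1)$ balls of $d_G$-radius $O(s_{i+1})$. By (i), the same is true of the centres of the kept pieces. By (ii), two centres in one ball are at distance $O(r^{-i-1})$. Hence $O(1)$ pieces are kept in each call, and there are $O(1)$ calls in total.

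A call with $k_i<L^2$ involves $O(s_i)=O(K^2L^4)$ constraints and takes time $r^{O(1)}$. In any other call, let $h^*$ be the dyadic side length with

$$\frac{k_i}{4AN}<h^*\le\frac{k_i}{2AN}.$$

Then $h^*\ge L/N$, and by (i) no cube of side $h^*$ is split. Summing over dyadic side lengths $h\ge h^*$, the bisection costs

$$\sum_h O\big((r^{-i}/h)^nNh\big)=O\big(s_i(s_i/k_i)^{n-1}\big)=O\big(K^{n-1}N^{(n+1)/2}\big).$$

Taking $\gamma$ small gives the theorem. $\square$

## 5. A Matching Lower Bound

Randomized SETH states that for every $\eta>0$ there is a clause width $w$ for which no bounded-error algorithm decides $w$-SAT on $v$ variables in time $O(2^{(1-\eta)v})$. As usual for such bounds, this section uses the word RAM model and integer coefficients of $O(\log m)$ bits.

**Theorem 5.15.** *Fix $n\ge3$ and $\varepsilon>0$, and assume randomized SETH. No algorithm computes the optimal value for $m$ independently sampled linear constraints with probability at least $2/3$ in expected time $O(m^{n/2-\varepsilon})$, uniformly over all distributions. The same holds for Example 2.2 with $\Lambda=1$.*

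The proof splits the variables of a formula into groups, as in [19]. Chinese remaindering was used to reduce dimension in a related setting by Chen [6].

*Proof.* First, any instance can be turned into a sampled one. Given $s$ linear constraints, draw $m=\Theta(s^2\log s)$ of them uniformly with replacement. There are $O(s^n)$ possible inlier sets. By Hoeffding's inequality, with probability at least $0.99$ the sample estimates the inlier fraction of every $t$ to within $1/(3s)$. The optimal value of the sample then determines that of the original instance by rounding.

Next we encode a $w$-SAT formula on $v$ variables by $s=2^{v/n+o(v)}$ constraints. We may assume that there are at most $(2v)^w$ clauses and that none is empty.

Split the variables evenly into $n$ groups, and each group into blocks of $B=\lceil2\log_2v\rceil$ variables, the last block possibly shorter. Give each block its own prime in $[2^B,2^{B+1}]$. There are enough primes when $v$ is large. Let $P_l$ be the product of the primes of group $l$, so that $P_l=2^{v/n+o(v)}$.

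An integer point $t$ with $0\le t_l<P_l$ encodes an assignment. A block of group $l$ reads its values from the lowest bits of the residue of $t_l$ modulo its prime. By the Chinese remainder theorem, every assignment is encoded by some point.

Consider a clause, and let $Q=v^{O(1)}$ be the product of the primes of the blocks that it involves. Choose $a_l\in[0,Q)$ congruent to 1 modulo those of these primes that belong to group $l$, and to 0 modulo the others. Modulo each of these primes, $a^Tt$ then equals the relevant coordinate of $t$. So the integer $a^Tt$ determines whether the clause is satisfied, and it lies in $[0,nQ\max_lP_l]$.

Form the following families of equations.

- For each coordinate $l$, take $t_l=z$ for $z=0,\dots,P_l-1$.
- For each clause, take $a^Tt=z$ for every integer $z$ in the above range whose residues satisfy the clause.

A point of $\mathbb R^n$ satisfies at most one equation in each family. Some point satisfies one in every family if and only if the formula is satisfiable.

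Replace each equation by two opposite non-strict inequalities. One of the two always holds, and both hold exactly when the equation does. The optimal value of these $s=2^{v/n+o(v)}$ inequalities therefore decides the formula.

Run the supposed algorithm on a sample from them, stopping it at 100 times its expected time bound. This decides $w$-SAT with bounded error in time

$$2^{2v/n+o(v)}+2^{(1-2\varepsilon/n)v+o(v)}.$$

The saving in the exponent does not depend on $w$, which contradicts randomized SETH.

For the last statement, rescale the integer points into $[0,1]^n$. Write each inequality as $g(t)\ge0$, and choose $\alpha$ so that $|g|\le\alpha/2$ on the cube for all of them. There the inequality is equivalent to $|g(t)-\alpha|\le\alpha$, which is a constraint of Example 2.2 with $\Lambda=1$. $\square$

## 6. Conclusions

For linear constraints in fixed dimension $n\ge2$, independent sampling reduces the cost of a guaranteed optimum from $m^n$ to $m^{n/2+\varepsilon}$ in expectation, whatever the distribution and the outlier rate. For $n\ge3$ this is optimal under randomized SETH. The two bounds have the same source. A sample of size $m$ can faithfully contain a hard instance of size about $\sqrt m$, and below that resolution the sampling itself breaks the ties.

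Two questions remain. We do not know the best distribution-free exponent for Euclidean residuals. It is also open whether simpler bounds, of the kind used in practical branch-and-bound, can replace Lemma 4.10 without increasing the exponent.
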